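\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}

\title{Which $L^p$ Physics-Informed Losses Are Suitable for\\ Hamilton-Jacobi-Bellman Equations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a Physics-Informed Neural Network is justified only when a small residual forces a small error. Wang, Li, He and Wang studied this stability property for Hamilton-Jacobi-Bellman (HJB) equations with Hamiltonian $\sum_{i=1}^nA_i|\partial_iu|^{c_i}$, measuring the interior residual in $L^p$ and the terminal residual in $L^q$. We determine all stable pairs $(p,q)$, endpoints included, for every dimension and all exponents $c_i>1$, with the error measured locally in $W^{1,r}$ for $r<\frac{n+2}{n+1}$. The two thresholds are explicit. They depend on the whole list of exponents and can lie far below the critical values attached to the largest one. Outside the stable region, the error can diverge everywhere before the terminal time while the loss tends to zero. We also find the exact range of $r$ in the main cases. For instance, if all $c_i>2$, stability holds if and only if $p\ge1+\sum_i(1-1/c_i)$, $q=\infty$ and $r\le2$. These results extend the earlier stability theorem and correct it: for a quadratic Hamiltonian, no finite $q$ is enough.
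\end{abstract}

\section{Introduction}

A Physics-Informed Neural Network (PINN) \cite{RPK} approximates the solution of a partial differential equation by minimizing a norm of its residual. The minimum found in practice is positive, so the choice of norm matters. Wang, Li, He and Wang \cite{WLHW} made this point for HJB equations with power-law control costs in $n$ dimensions. Their main theorem asserts stability when the largest exponent $\bar c$ of the Hamiltonian is at most $2$ and $p,q$ are large enough in terms of $n$ and $\bar c$. Their second theorem gives one equation that is unstable for $p\le n/4$. The two ranges do not meet, and neither takes the smaller exponents into account. This paper settles the following question:
\begin{center}
\emph{For a given HJB equation in this class, exactly which Lebesgue norms\\ of the residual control the error?}
\end{center}

A residual acts as a spurious reward in the underlying control problem. It is harmful if the controller can steer the state onto its support for less than the reward is worth. We therefore ask how strongly a controlled diffusion can concentrate at a given cost, when each coordinate has its own cost exponent. We obtain the sharp bound by induction over the marginals of the state density, and we construct controls that match it.

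Our results are the following.
\begin{itemize}
\item We give a necessary and sufficient condition on $(p,q)$ for stability, valid for all exponents (Theorem \ref{thm:main}). The error bound is linear in the residual, and its constant does not depend on any bound for the network or its derivatives.
\item When the condition fails, we show that the error can tend to infinity, for all Lipschitz data (Theorem \ref{thm:lower}). For the quadratic equation this enlarges the unstable range from $p\le n/4$ to the optimal $p<n/2+1$.
\item We show that $W^{1,2}$ is the best possible error norm in the scale $W^{1,r}$, and that it is reached at the thresholds in the main cases (Theorem \ref{thm:r} and Corollary \ref{cor}).
\end{itemize}

\section{Related Works}

Theorem 4.3 of \cite{WLHW} states local $W^{1,r}$ stability for $\bar c\le2$ and $r<r_0=\frac{(n+2)q}{n+q}$, provided that
\begin{equation}\label{eq:old}
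p\ge\max\Big\{2,\Big(1-\frac1{\bar c}\Big)n\Big\},\qquad q>\frac{(\bar c-1)n^2}{(2-\bar c)n+2},\qquad \frac1{r_0}\ge\frac1p-\frac1n .
\end{equation}
Part of this range is in fact unstable, as explained in Section \ref{sec:theory}, and we use no result of \cite{WLHW}. Later residual certificates include pointwise bounds for first-order equations \cite{Liu} and bounds for Newton iterations \cite{GGKTZ}. Giovannardi and Goffi \cite{GG} prove continuous dependence for residuals in $L^1_tL^\infty_x$, and in other norms under further assumptions on the solutions.

For the isotropic Hamiltonian $|\nabla u|^c$, the critical exponents of the existence and regularity theory are well known. Ben-Artzi, Souplet and Weissler \cite{BSW} identified $n(c-1)/(2-c)$ as critical for initial data when $c<2$, and showed that existence fails in every $L^q$ with $q<\infty$ when $c\ge2$. For the right-hand side, the exponent $(n+2)(1-1/c)$ governs existence \cite{Mag} and maximal regularity \cite{CG} when $c<2$. For $c>2$, Cirant \cite{Cir} proved maximal regularity above this exponent, and Kong and Zeng \cite{KZ} recently obtained regularity, bounded solutions and a convergence result at the endpoint. Our thresholds for equal exponents $\frac{n+2}{n+1}<c\le2$ are these known numbers, and we claim no novelty for them. For $c>2$ our threshold $1+n(1-1/c)$ is strictly smaller than the exponent in \cite{Cir,KZ}. To our knowledge, the thresholds for unequal exponents have not been identified before.

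Our proof uses the adjoint method of Evans \cite{Ev} as developed by Cirant and Goffi \cite{CG}, who bound a Fokker-Planck density linearly by its control cost. The closest density estimates are \cite[Corollary 2.3]{CG} and the one of Cirant and Tonon \cite[Proposition 2.5]{CT} (arXiv numbering). Both are isotropic. The second covers the open range $p>1+n(1-1/c)$ for Lipschitz initial densities. An ancestor of such bounds is Krylov's $L^{n+1}$ estimate \cite{Kry}. What we add is the sharp anisotropic estimate, with its endpoints and its fixed-time version, and the construction that proves it optimal.

\section{Preliminary}

\paragraph{The HJB equation.} Let $S=\R^n\times[0,T]$ and $H(\xi)=\sum_{i=1}^nA_i|\xi_i|^{c_i}$, where $A_i>0$ and $c_i>1$. After a rescaling of $x$, which changes the $A_i$ but not the $c_i$, the equation of \cite{WLHW} reads
\begin{equation}\label{eq:hjb}
\cL u:=\partial_tu+\Delta u-H(\nabla u)=\varphi\ \text{ in }\R^n\times[0,T),\qquad u(\cdot,T)=g .
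\end{equation}
It describes the control of $\mathrm dX=a\dd t+\sqrt2\dd W$ when the $i$-th component of the drift costs a multiple of $|a_i|^{\alpha_i}$, with
\[
\alpha_i=\frac{c_i}{c_i-1}.
\]
We label the coordinates so that $\alpha_1\ge\dots\ge\alpha_n>1$, and we put $\alpha_{n+1}=0$.

\paragraph{Approximate solutions.} Some growth restriction is needed on $\R^n$, even for uniqueness in the heat equation. Let $\cU$ be the set of $u\in C(S)\cap C^{2,1}(\R^n\times[0,T))$ with bounded spatial gradient. It contains every $\tanh$ network. We assume throughout that $\varphi$ and $g$ are globally Lipschitz, as in the test problems of \cite{WLHW}. Then Eq.~(\ref{eq:hjb}) has a unique solution $u^*\in\cU$ (Lemma \ref{lem:exist}). For $u\in\cU$ and $p,q\in[1,\infty]$, the loss is
\[
\cE_{p,q}(u)=\|\cL u-\varphi\|_{L^p(S)}+\|u(\cdot,T)-g\|_{L^q(\R^n)} .
\]
Sobolev norms on subsets of $S$ involve spatial derivatives only.

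\section{Exact Stability Region of the HJB Equation}\label{sec:theory}

We use the notion of stability from \cite{WLHW}.

\begin{definition}
Eq.~(\ref{eq:hjb}) is \emph{$(p,q,r)$-stable} if for every bounded open $Q\subset S$ there are $\delta,C>0$ such that
\[
\|u-u^*\|_{W^{1,r}(Q)}\le C\,\cE_{p,q}(u)\qquad\text{for all }u\in\cU\text{ with }\cE_{p,q}(u)\le\delta .
\]
\end{definition}

The thresholds are obtained by capping the cost exponents at a common level $\gamma$.

\begin{definition}
Let $\gamma=\max\big\{2,\ \max_{1\le k\le n}\min\{\alpha_k,k+2\}\big\}$ and
\begin{equation}\label{eq:thresholds}
p_*=\frac2\gamma+\sum_{i=1}^n\frac1{\min\{\alpha_i,\gamma\}},\qquad
q_*=\begin{cases}\displaystyle\sum_{i=1}^n\frac1{\min\{\alpha_i,\gamma\}-2}&\text{if }\bar c<2,\\ \infty&\text{if }\bar c\ge2.\end{cases}
\end{equation}
The equation is \emph{resonant} if $\alpha_k=k+2>\alpha_{k+1}$ for some $k\in\{1,\dots,n\}$. We call $p$ \emph{admissible} if $p\ge p_*$, and $q$ \emph{admissible} if $q\ge q_*$, with one exception: for a resonant equation the values $p=p_*$ and $q=q_*<\infty$ are not admissible.
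\end{definition}

\begin{theorem}\label{thm:main}
Let $p,q\in[1,\infty]$ and $1\le r<\frac{n+2}{n+1}$. Eq.~(\ref{eq:hjb}) is $(p,q,r)$-stable if and only if $p$ and $q$ are admissible.
\end{theorem}

Sufficiency is proved in Appendix \ref{app:upper}, from the density estimate of Appendix \ref{app:density}. Necessity follows from a stronger statement, which is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
If $p$ or $q$ is not admissible, there are $u_k\in\cU$ such that
\begin{itemize}
\item $\cE_{p,q}(u_k)\to0$, one of the two residuals of $u_k$ is zero, and the other is smooth with compact support;
\item $u_k-u^*\to-\infty$ uniformly on compact subsets of $\R^n\times[0,T)$.
\end{itemize}
\end{theorem}

The next theorem, proved in Appendix \ref{app:r}, concerns stronger error norms.

\begin{theorem}\label{thm:r}
\begin{enumerate}[(i)]
\item Let $p>1+\sum_i\max\{\frac12,1-\frac1{c_i}\}$, where equality is allowed if all $c_i>2$. Then Eq.~(\ref{eq:hjb}) is $(p,\infty,2)$-stable, and $\|u-u^*\|_{L^\infty(S)}\le C\cE_{p,\infty}(u)$ whenever the loss is small enough.
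\item Let $\max\{\bar c,\frac{n+4}{n+2}\}\le c\le2$, $p\ge(n+2)(1-\frac1c)$ and $q\ge\frac{n(c-1)}{2-c}$, which means $q=\infty$ if $c=2$. Then Eq.~(\ref{eq:hjb}) is $(p,q,2)$-stable.
\item If $r>2$, Eq.~(\ref{eq:hjb}) is not $(p,q,r)$-stable for any $p$ and $q$.
\end{enumerate}
\end{theorem}

Table \ref{tab} evaluates (\ref{eq:thresholds}) in several cases. Combining it with Theorems \ref{thm:lower} and \ref{thm:r} gives a classification in all three parameters.

\begin{corollary}\label{cor}
Suppose that all $c_i>2$, or that $c_1=\dots=c_n\ge\frac{n+4}{n+2}$. Then Eq.~(\ref{eq:hjb}) is $(p,q,r)$-stable if and only if $p\ge p_*$, $q\ge q_*$ and $r\le2$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{\textbf{Values of the thresholds.} The only resonant case listed is $c=\frac{n+2}{n+1}$.}\label{tab}
\smallskip
\begin{tabular}{lcc}\toprule
Exponents&$p_*$&$q_*$\\\midrule
all $c_i=c\le\frac{n+2}{n+1}$&$1$&$1$\\[2pt]
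all $c_i=c\in(\frac{n+2}{n+1},2)$&$(n+2)(1-1/c)$&$n(c-1)/(2-c)$\\[2pt]
all $c_i=2$&$n/2+1$&$\infty$\\[2pt]
all $c_i\ge2$&$1+\sum_i(1-1/c_i)$&$\infty$\\[2pt]
$n=100$, $c_1=\dots=c_{99}=\frac{20}{19}$, $c_{100}=2$&$5.55$&$\infty$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Discussion.} Condition (\ref{eq:old}) can be much stronger than necessary. In the last row of Table \ref{tab} it asks for $p\ge50$, and the isotropic critical exponent is $51$, while the true threshold is $5.55$.

Condition (\ref{eq:old}) is also not sufficient. For $\bar c=2$ it allows finite $q$, which Theorem \ref{thm:lower} excludes. This can be checked by hand. If $H(\xi)=|\xi|^2$ and $\varphi=0$, the solution is $-\ln\big(e^{(T-t)\Delta}e^{-g}\big)$. Subtract from $g$ a smooth plateau of height $M$ and radius $e^{-M/(2n)}$. As $M\to\infty$, its $L^q$ norm tends to zero for every $q<\infty$, while the solution at any point with $t<T$ is at most $-M/2+O(1)$. In addition, $r_0>2$ whenever $q>2$, and Theorem \ref{thm:r}(iii) excludes $2<r<r_0$.

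The level $\gamma$ has the following informal meaning. Holding coordinate $i$ within distance $\ell$ of a target costs about $\ell^{-\alpha_i}$ per unit time. The controller may instead leave the $k$ most expensive coordinates alone, and act only on trajectories in which they happen to be near the target. The expected time spent at scale $\ell$ is then about $\ell^{k+2}$, so every coordinate with $\alpha_i\le k+2$ becomes affordable. The two options balance at $\gamma$.

\section{Choosing the Loss for HJB Equations}

Theorem \ref{thm:main} says exactly when the usual $L^2$ loss is suitable. If $q_*<\infty$, then (\ref{eq:thresholds}) gives $p_*\le\frac2\gamma+(1-\frac2\gamma)q_*$, so $q_*\le2$ implies $p_*<2$. Hence Eq.~(\ref{eq:hjb}) is $(2,2,1)$-stable if and only if $q=2$ is admissible. For equal exponents this means $c\le\frac{n+4}{n+2}$.

The two loss terms play different roles. Since $p_*<n+1$ for all exponents, the interior residual never needs more than the $L^{n+1}$ norm. On the other hand, a single $c_i\ge2$ leaves $L^\infty$ as the only suitable Lebesgue norm for the terminal residual. The $L^\infty$ objective proposed in \cite{WLHW} is then necessary for that term.

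\section{Conclusions}

We have found all Lebesgue losses under which an HJB equation with power-law costs is stable. The work has three limitations. Outside the cases of Theorem \ref{thm:r}, we do not decide stability for admissible $p,q$ and $\frac{n+2}{n+1}\le r\le2$. We do not track how the constants depend on $n$. Finally, the results are worst-case statements about the exact loss, and they do not address sampling or optimization.

\appendix

\section{Notation and Auxiliary Results}

\subsection{Basic notations}

We write $p'$ for the conjugate exponent, $y_+=\max\{y,0\}$, $w(t)=w(\cdot,t)$, and $\iint$ for space-time integrals. Constants $C$ may change from line to line. They may depend on the equation, its data, $Q$ and the Lebesgue exponents, but never on the approximate solution $u$ or on a drift $a$.

In any dimension, $G_t$ is the kernel of the heat semigroup $P_t=e^{t\Delta}$. We use the bounds
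\begin{equation}\label{eq:kernel}
G_t\le CG_{2t},\qquad|\nabla G_t|\le Ct^{-1/2}G_{2t}.
\end{equation}
The two residuals are treated together by an index $\iota$, equal to $0$ for the interior residual and to $2$ for the terminal one.

The level $\gamma$ satisfies
\begin{equation}\label{eq:count}
\#\{i:\alpha_i>\gamma\}\le\gamma-2\le\#\{i:\alpha_i\ge\gamma\}.
\end{equation}
Indeed, if $\alpha_j>\gamma$, then $\min\{\alpha_j,j+2\}\le\gamma$ forces $j\le\gamma-2$. If $\gamma>2$, then $\gamma=\min\{\alpha_k,k+2\}$ for some $k$, so $\alpha_k\ge\gamma$ and $k\ge\gamma-2$.

\subsection{Auxiliary results}

Both lemmas below are classical. Let $a$ be a bounded Borel drift, $t_0\in[0,T)$, $\theta>0$ and $\rho_0=G_\theta(\cdot-x_0)$. Let $\rho(t)=\rho^a(t)$ be the density at time $t\in[t_0,T]$ of the weak solution of $\mathrm dX=a(X,t)\dd t+\sqrt2\dd W$ with $X_{t_0}\sim\rho_0$.

\begin{lemma}\label{lem:adjoint}
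The density $\rho$ is bounded, and for $t_0\le s\le t\le T$,
\begin{equation}\label{eq:duhamel}
\rho(t)=P_{t-s}\rho(s)-\sum_i\int_s^t\partial_iG_{t-\tau}*(a_i\rho)(\tau)\dd\tau .
\end{equation}
If $w\in\cU$ and $\partial_tw+\Delta w\in L^p(S)+L^\infty(S)$, then
\begin{equation}\label{eq:ito}
\int w(t_0)\rho_0=\int w(T)\rho(T)-\iint(\partial_tw+\Delta w+a\cdot\nabla w)\rho .
\end{equation}
If $t_0=0$ and $\theta=1$, then $\rho$ is bounded below on $B_1(x_0)\times[0,T]$ by a positive constant that depends only on $n$, $T$ and $\|a\|_\infty$.
\end{lemma}

The upper and lower bounds follow from Aronson's two-sided Gaussian estimates for the transition density \cite{Aro}. The identities are It\^o's formula, applied to backward heat flows of test functions and to $w$. Taking $a=0$ and $\theta\to0$ in (\ref{eq:ito}) gives Duhamel's formula for $w$.

\begin{lemma}\label{lem:exist}
For Lipschitz $\varphi$ and $g$, Eq.~(\ref{eq:hjb}) has a unique solution in $\cU$. Its gradient is bounded by $\mathrm{Lip}(g)+T\,\mathrm{Lip}(\varphi)$. The solution is nondecreasing in $g$ and nonincreasing in $\varphi$.
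\end{lemma}

\begin{proof}
Modify $H$ outside a large ball so that it is globally Lipschitz. Picard iteration in Duhamel's formula gives a solution with bounded gradient, which lies in $\cU$ by interior regularity \cite{LSU}. The difference of two solutions in $\cU$ solves a linear equation with bounded drift, so (\ref{eq:ito}) gives uniqueness and monotonicity. Comparing a solution with its translates in the same way gives the gradient bound. The modification of $H$ therefore has no effect.
\end{proof}

\section{A Sharp Estimate for Controlled Densities}\label{app:density}

In this section we bound $\rho^a$ by its cost $K=\sum_i\iint|a_i|^{\alpha_i}\rho^a$. For a function $E\ge0$ of time, put $[E]_0=\int_0^TE\dd t$ and $[E]_2=\sup_{0\le t\le T}E$.

The first lemma compares a density with a heat flow at each length scale. As in Marcinkiewicz interpolation, we cut the drift at a height that depends on the scale, so that the errors can be summed.

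\begin{lemma}\label{lem:split}
Let $\varrho\ge0$ be bounded on $\R^k\times[0,T]$, have mass at most $1$ at each time, and satisfy (\ref{eq:duhamel}) with a bounded drift $a$. Let $\iota\in\{0,2\}$ and $\beta>\max\{1,\iota\}$. For $N\ge1$ put $\ell=N^{-1/(\beta-\iota)}$ and $t_\ell=(t-\ell^2)_+$. There are constants $C_0,C$, depending only on $k,\beta,\iota$, such that
\[
E(N,t):=\int\big(\varrho(t)-C_0P_{2(t-t_\ell)}\varrho(t_\ell)\big)_+\dd x
\quad\text{satisfies}\quad
\int_1^\infty[E(N,\cdot)]_\iota\dd N\le C\iint|a|^\beta\varrho .
\]
\end{lemma}

\begin{proof}
Fix $\vartheta\in(0,\frac12)$. If $\iota=2$, choose it so that $\beta_0:=1+\frac1{2\vartheta}<\beta$.

\textit{Step 1: a pointwise bound.} Fix $x$, $t>0$ and a small $\eta>0$. For $s\in[t_\ell,t)$ put
\[
\zeta(s)=\eta\,\ell^{2\vartheta-1}(t-s)^{-\vartheta},\qquad F(s)=|a(s)|\,\varrho(s)\,\mathbf 1_{\{|a(s)|>\zeta(s)\}},
\]
and let $U(s)=P_{2(t-s)}\varrho(s)(x)$ and $V(s)=P_{2(t-s)}F(s)(x)$. Write (\ref{eq:duhamel}) between $t_\ell$ and $s$, use (\ref{eq:kernel}) and $|a|\varrho\le\zeta\varrho+F$, and apply $P_{2(t-s)}$. For $s\le t$ this gives
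\begin{equation}\label{eq:volterra}
U(s)\le CU(t_\ell)+C\int_{t_\ell}^s(s-\tau)^{-1/2}(\zeta U+V)(\tau)\dd\tau .
\end{equation}
Let $I=\int_{t_\ell}^t(t-s)^{-1/2}\zeta U\dd s$ and $J=\int_{t_\ell}^t(t-s)^{-1/2}V\dd s$. Both are finite, since $\varrho$ and $a$ are bounded and $\vartheta<\frac12$. Because $t-t_\ell\le\ell^2$, we have $\int_{t_\ell}^t(t-s)^{-1/2}\zeta\dd s\le C\eta$ and
\[
\int_\tau^t(t-s)^{-1/2}\zeta(s)(s-\tau)^{-1/2}\dd s=C\eta\,\ell^{2\vartheta-1}(t-\tau)^{-\vartheta}\le C\eta\,(t-\tau)^{-1/2}.
\]
Multiplying (\ref{eq:volterra}) by $(t-s)^{-1/2}\zeta(s)$ and integrating gives $I\le C\eta(U(t_\ell)+I+J)$, with $C$ independent of $\eta$. Fix $\eta$ with $C\eta\le\frac12$. Then $I\le U(t_\ell)+J$, and (\ref{eq:volterra}) at $s=t$ yields $\varrho(x,t)\le C_0U(t_\ell)+CJ$. Integrating in $x$,
\begin{equation}\label{eq:E}
E(N,t)\le C\int_{t_\ell}^t(t-s)^{-1/2}\int_{\{|a|>\zeta(s)\}}|a|\varrho\dd x\dd s .
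\end{equation}
Note that $\zeta\ge\eta/\ell$, so $|a|>\zeta(s)$ implies $N<(|a|/\eta)^{\beta-\iota}$.

\textit{Step 2: the case $\iota=0$.} Integrating (\ref{eq:E}) in $t$ gives
\[
[E(N,\cdot)]_0\le CN^{-1/\beta}\iint|a|\varrho\,\mathbf 1_{\{N<(|a|/\eta)^\beta\}}.
\]
Since $\beta>1$, the integral of $N^{-1/\beta}$ over $0<N<(|a|/\eta)^\beta$ is $C|a|^{\beta-1}$. This proves the claim.

\textit{Step 3: the case $\iota=2$.} If $|a|>\zeta(s)$, then $\ell(t-s)^{-1/2}<(\ell|a|/\eta)^{\beta_0-1}$. Hence (\ref{eq:E}) gives
\[
[E(N,\cdot)]_2\le CN^{-\frac{\beta_0-2}{\beta-2}}\iint|a|^{\beta_0}\varrho\,\mathbf 1_{\{N<(|a|/\eta)^{\beta-2}\}}.
\]
Since $\beta_0<\beta$, integration in $N$ produces the factor $C|a|^{\beta-\beta_0}$, as required.
\end{proof}

\begin{theorem}\label{thm:density}
The inequality
\begin{equation}\label{eq:density}
\|\rho^a\|_{L^{p'}(\R^n\times[t_0,T])}+\|\rho^a(T)\|_{L^{q'}(\R^n)}\le C_1(1+K)
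\end{equation}
holds, with $C_1$ independent of $a,x_0,t_0,\theta$, in each of the following cases:
\begin{enumerate}[(i)]
\item $p$ and $q$ are admissible, $t_0=0$ and $\theta=1$;
\item $p$ is as in Theorem \ref{thm:r}(i), $q=\infty$, and $t_0,\theta$ are arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1 to 4 prove (i) for a nonresonant equation. The terminal bound is trivial for $q=\infty$, so we consider $\iota=2$ only when $\alpha_n>2$.

\textit{Step 1: marginals.} Let $\varrho^k$ be the marginal of $\rho^a/(1+K)$ in $x_1,\dots,x_k$. In particular $\varrho^0$ is the number $1/(1+K)$. Each $\varrho^k$ is bounded and has mass at most $1$, and $\varrho^k(0)\le1$. Integrating (\ref{eq:duhamel}) over the other variables shows that $\varrho^k$ satisfies (\ref{eq:duhamel}) on $\R^k$. Its drift $a^k$ is the conditional mean of $(a_1,\dots,a_k)$ given $x_1,\dots,x_k$. By Jensen's inequality and the ordering of the exponents,
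\begin{equation}\label{eq:cost}
\iint|a^k|^\beta\varrho^k\le C\qquad\text{for }1\le\beta\le\alpha_k .
\end{equation}
Put $d=0$ if $\gamma=2$, and $d=\#\{i:\alpha_i\ge\gamma\}$ otherwise. For $d\le k\le n$ define
\[
m_k=\frac{d+2-\iota}{\gamma-\iota}+\sum_{d<i\le k}\frac1{\alpha_i-\iota},\qquad M_k(\lambda,t)=\int_{\R^k}(\varrho^k(t)-\lambda)_+ .
\]
Then $m_k\ge1$ by (\ref{eq:count}). Moreover $m_n=p_*$ for $\iota=0$, and $m_n=q_*$ for $\iota=2$. We prove by induction on $k$ that, for some constant $L_k\ge1$,
\begin{equation}\label{eq:induct}
\int_1^\infty\big[M_k(L_kN^{m_k-1},\cdot)\big]_\iota\dd N\le C .
\end{equation}

\textit{Step 2: the case $k=d$.} If $d=0$, then $M_0(1,t)=0$.

Suppose $d=\gamma-2\ge1$. Nonresonance gives $\beta:=\alpha_d>d+2$, so $\nabla G\in L^{\beta'}(\R^d\times(0,T))$. By (\ref{eq:duhamel}), H\"older's inequality and (\ref{eq:cost}),
\[
\|\varrho^d\|_\infty\le1+C\|a^d\varrho^d\|_{L^\beta}\le1+C\|\varrho^d\|_\infty^{1/\beta'} .
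\]
Thus $\varrho^d\le C$, which implies (\ref{eq:induct}).

In the remaining case $0<\gamma-2<d$. Let $\nu=\frac{d+2-\gamma}2\in(0,\frac d2)$, and put
\[
Z=\sup_{\tau>0,\ 0\le t\le T}\tau^\nu\|P_\tau\varrho^d(t)\|_\infty<\infty .
\]
Apply $P_\tau$ to (\ref{eq:duhamel}) between $0$ and $t$, and use H\"older's inequality for the measure $\varrho^d\dd x\dd s$, together with (\ref{eq:cost}) for $\beta=\gamma$. Since $|\nabla G_s|^{\gamma'}\le Cs^{\frac d2-\frac{(d+1)\gamma'}2}G_s$, we obtain
\begin{align*}
P_\tau\varrho^d(t)&\le\min\{1,\tau^{-d/2}\}+C\Big(\int_0^t|\nabla G_{\tau+t-s}|^{\gamma'}*\varrho^d(s)\dd s\Big)^{1/\gamma'}\\
&\le\tau^{-\nu}+C\Big(Z\int_\tau^\infty s^{\frac d2-\frac{(d+1)\gamma'}2-\nu}\dd s\Big)^{1/\gamma'} .
\end{align*}
The last exponent of $s$ equals $-1-\gamma'\nu$. Hence $Z\le1+CZ^{1/\gamma'}$, and so $Z\le C$. Now use Lemma \ref{lem:split} with $\beta=\gamma$. The bound on $Z$ for $t\ge\ell^2$, and $\varrho^d(0)\le1$ for $t<\ell^2$, give
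\[
P_{2(t-t_\ell)}\varrho^d(t_\ell)\le C\ell^{-2\nu}=CN^{m_d-1}.
\]
Therefore $M_d(L_dN^{m_d-1},t)\le E(N,t)$ for a large constant $L_d$, and (\ref{eq:induct}) follows.

\textit{Step 3: from $k-1$ to $k$.} Apply Lemma \ref{lem:split} to $\varrho^k$ with $\beta=\alpha_k$. Put $\lambda=L_{k-1}N^{m_{k-1}-1}\ge1$ and $U=P_{2(t-t_\ell)}\varrho^k(t_\ell)$. If $t<\ell^2$, then $U\le1\le2\lambda/\ell$. If $t\ge\ell^2$, let
\[
\bar U=\int U\dd x_k=P_{2\ell^2}\varrho^{k-1}(t-\ell^2).
\]
The one-dimensional kernel $G_{2\ell^2}$ is at most $1/\ell$, so $U\le\bar U/\ell$. Consequently
\[
\int_{\R^k}(U-2\lambda/\ell)_+\le\int_{\{\bar U>2\lambda\}}\bar U\le2\int_{\R^{k-1}}(\bar U-\lambda)_+\le2M_{k-1}(\lambda,t-\ell^2),
\]
where the last step is Jensen's inequality for the heat kernel. We conclude that
\begin{equation}\label{eq:step}
M_k(2C_0\lambda/\ell,t)\le E(N,t)+2C_0M_{k-1}(\lambda,t-\ell^2)\,\mathbf 1_{\{t\ge\ell^2\}} .
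\end{equation}
Since $\lambda/\ell=L_{k-1}N^{m_k-1}$, Lemma \ref{lem:split}, (\ref{eq:cost}) and the induction hypothesis give (\ref{eq:induct}) for $k$.

\textit{Step 4: conclusion.} Let $m=m_n$. If $m=1$, the integrand in (\ref{eq:induct}) does not depend on $N$. It must then vanish, so $\varrho^n\le L_n$. If $m>1$, then for all $y\ge0$,
\[
y^{m'}\le Cy+C\int_1^\infty(y-L_nN^{m-1})_+\dd N,
\]
because the integrand is at least $y/2$ for $N\le(y/(2L_n))^{1/(m-1)}$. Thus $\big[\int(\varrho^n)^{m'}\dd x\big]_\iota\le C$. This is (\ref{eq:density}) for $p_*$ and $q_*$. Larger $p$ and $q$ follow by interpolation with the mass bound.

\textit{Step 5: resonant equations.} Replace each $\alpha_i$ by $\alpha_i-\epsilon$. For small $\epsilon>0$ the new exponents are not integers, so they are nonresonant. By continuity of (\ref{eq:thresholds}), $p$ and $q$ remain admissible. The new cost is at most $nT+K$, so (i) follows.

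\textit{Step 6: proof of (ii).} Choose $\beta_i\in(1,2)$ with $\beta_i\le\alpha_i$ and $p\ge1+\sum_i1/\beta_i$. Shift $t_0$ to $0$; a shorter time interval does not increase any constant. Run the induction with $\iota=0$ from $k=0$, using $m_k=1+\sum_{i\le k}1/\beta_i$ and taking $\beta=\beta_k$ in Step 3. The bound $\varrho^k(0)\le1$ is no longer available, but (\ref{eq:step}) needed it only for $t<\ell^2$. For those times use $M_k\le1$. They add at most $\int_1^\infty N^{-2/\beta_k}\dd N<\infty$ to (\ref{eq:induct}). Step 4 is unchanged.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:upper}

Let $u\in\cU$, and put $w=u-u^*$, $f=\cL u-\varphi$ and $h=w(T)$. Define the bounded drift $b=-\nabla H(\nabla u^*)$. Then
\begin{equation}\label{eq:lin}
\partial_tw+\Delta w+b\cdot\nabla w=f+R,\qquad R:=H(\nabla u)-H(\nabla u^*)-\nabla H(\nabla u^*)\cdot\nabla w\ge0 .
\end{equation}
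The next lemma combines the duality argument of \cite{CG} with a standard rescaling by convexity.

\begin{lemma}\label{lem:dual}
In either case of Theorem \ref{thm:density} there are $\delta,C>0$, independent of $x_0,t_0,\theta$, such that $\cE_{p,q}(u)\le\varepsilon$ with $0<\varepsilon\le\delta$ implies
\[
\Big|\int w(t_0)\rho_0\Big|+\iint(R+|f|)\rho^b\le C\varepsilon .
\]
\end{lemma}

\begin{proof}
The cost of $b$ is at most $C$. Hence (\ref{eq:ito}), (\ref{eq:lin}) and (\ref{eq:density}) give $\iint|f|\rho^b\le C\varepsilon$ and
\[
\int w(t_0)\rho_0+\iint R\rho^b=\int h\rho^b(T)-\iint f\rho^b\le C\varepsilon .
\]
It remains to show that $\int w(t_0)\rho_0\ge-C\varepsilon$. Put $\lambda=\varepsilon/\delta\le1$, $v=w/\lambda$ and $\xi=\nabla u^*+\nabla v$. The drift $a=-\nabla H(\xi)$ is bounded. Convexity and $H\ge0$ give $H(\nabla u)-H(\nabla u^*)\le\lambda H(\xi)$. Therefore
\[
\partial_tv+\Delta v+a\cdot\nabla v\le\frac f\lambda+H(\xi)+a\cdot\xi-a\cdot\nabla u^*\le\frac f\lambda-\kappa_0\sum_i|a_i|^{\alpha_i}+C
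\]
for a constant $\kappa_0>0$. In the last step we used Young's inequality and the identities
\[
H(\xi)+a\cdot\xi=-\sum_i(c_i-1)A_i|\xi_i|^{c_i},\qquad|a_i|^{\alpha_i}=(c_iA_i)^{\alpha_i}|\xi_i|^{c_i}.
\]
Since $\|f/\lambda\|_p+\|v(T)\|_q\le\delta$, (\ref{eq:ito}) and (\ref{eq:density}) yield
\[
\int v(t_0)\rho_0\ge-\delta C_1(1+K)+\kappa_0K-C .
\]
For $\delta=\kappa_0/C_1$ the right side is at least $-C$. Multiplying by $\lambda$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity follows from Theorem \ref{thm:lower}. Let $p,q$ be admissible, and let $\varepsilon$ be as in Lemma \ref{lem:dual}. By that lemma and the lower bound in Lemma \ref{lem:adjoint}, $\int_0^T\int_{B_1(x_0)}(R+|f|)\le C\varepsilon$ for every $x_0$. Summing over unit balls, and using H\"older's inequality for $h$, we get
\begin{equation}\label{eq:L1}
\iint e^{-|x|}(R+|f|)+\int e^{-|x|}|h|\le C\varepsilon .
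\end{equation}
Duhamel's formula for (\ref{eq:lin}) is
\[
w(t)=P_{T-t}h-\int_t^TP_{s-t}(f+R-b\cdot\nabla w)(s)\dd s .
\]
For $L>0$ put $W=e^{-|x|-L(T-t)}(|w|+|\nabla w|)$ and $\Gamma=e^{|x|-Lt}(G_t+|\nabla G_t|)$. Then $W\in L^r(S)$ because $w\in\cU$, and $\Gamma\in L^r(S)$ because $r<\frac{n+2}{n+1}$. Young's convolution inequality and (\ref{eq:L1}) give
\[
\|W\|_{L^r(S)}\le C\varepsilon\|\Gamma\|_{L^r(S)}+\|b\|_\infty\|\Gamma\|_{L^1(S)}\|W\|_{L^r(S)} .
\]
Choose $L$ so large that $\|b\|_\infty\|\Gamma\|_{L^1(S)}\le\frac12$. Then $\|w\|_{W^{1,r}(Q)}\le C\varepsilon$. Finally let $\varepsilon$ decrease to $\cE_{p,q}(u)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first construct Fokker-Planck subsolutions whose concentration is much larger than their cost. Their loss of mass corresponds to the trajectories that the controller abandons. If $p$ is not admissible, put $(\iota,m,m_*)=(0,p,p_*)$. Otherwise $q$ is not admissible, and we put $(\iota,m,m_*)=(2,q,q_*)$. In both cases $m<\infty$.

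\begin{lemma}\label{lem:sub}
For all large $\Lambda$ there are $\Theta>0$, $t_0\in[T-\Lambda^{-2},T)$, and a function $\rho>0$ and a drift $a$ on $\R^n\times[t_0,T]$ with the following properties. The function $\rho$ is Gaussian in $x$ with parameters Lipschitz in $t$, the drift is smooth in $x$ with at most linear growth, and
\begin{enumerate}[(i)]
\item $\partial_t\rho-\Delta\rho+\operatorname{div}(a\rho)\le0$;
\item $\iint(1+\sum_i|a_i|^{\alpha_i})\rho\le C\Theta$ and $\rho(x,t_0)\le C\Theta e^{-\Lambda|x|^2/2}$, with $C$ independent of $\Lambda$;
\item $\mathcal N/\Theta\to\infty$ as $\Lambda\to\infty$, where $\mathcal N=\|\rho\|_{L^{m'}(\R^n\times[t_0,T])}$ if $\iota=0$, and $\mathcal N=\|\rho(T)\|_{L^{m'}}$ if $\iota=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\iota=2$ and $q_*=\infty$, first replace each $\alpha_i$ by $\max\{\alpha_i,2+\frac1{2q}\}$. This only strengthens (ii), and the new $q_*$ is finite and at least $2q$. So we may assume that all $\alpha_i>\iota$, and hence $\gamma>\iota$. There are two cases.
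\begin{itemize}
\item \emph{Case A: $m<m_*$.} Put $j=\#\{i:\alpha_i>\gamma\}$, $D=-j$ and $\Theta=\Lambda^{n+1}$.
\item \emph{Case B: $m=m_*$ and $\alpha_j=j+2>\alpha_{j+1}$ for some $j\ge1$.} Here $\gamma=j+2$. Put $D=(n+1)\ln\Lambda$ and $\Theta=1/\Lambda$.
\end{itemize}
In both cases $j\le\gamma-2$ by (\ref{eq:count}), $\alpha_i\le\gamma$ for $i>j$, and
\begin{equation}\label{eq:mstar}
m_*=\frac{j+2-\iota}{\gamma-\iota}+\kappa,\qquad\kappa:=\sum_{i>j}\frac1{\alpha_i-\iota}.
\end{equation}

\textit{Step 1: construction.} Put $\ell=e^{-\Lambda/2}$ and $s=T-t+\ell^2$. Choose $t_0$ so that $s$ ranges over $[\ell^2,\Lambda^{-2}]$. Let $\tau=\Lambda^{j/2}\ell^{\gamma-\iota}$. For $i>j$ define
\[
\ell_i=(\Lambda\tau)^{\frac1{\alpha_i-\iota}},\qquad
v_i(t)=\begin{cases}\ell_i^2+(T-\ell^2-t)_+&\text{if }\iota=0,\\ \ell_i^2+T-t&\text{if }\iota=2,\end{cases}\qquad
a_i=\frac{v_i'-2}{2v_i}\,x_i .
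\]
The centered normal density $\psi_i(x_i,t)$ with variance $v_i(t)$ solves the one-dimensional Fokker-Planck equation with drift $a_i$. With $y=(x_1,\dots,x_j)$, set
\[
\phi(y,t)=s^{\frac{\gamma-2-j}2}\Big(\frac s{\ell^2}\Big)^{-D/\Lambda}\exp\Big(-\frac{|y|^2}{2\Lambda s}\Big),\qquad\rho=\phi\prod_{i>j}\psi_i .
\]
Let $a_i=0$ for $i\le j$, except that in Case B we take
\[
a_j=-\frac{D_1^2}{\Lambda\sqrt s}\arctan\xi,\qquad\xi=\frac{x_j}{\sqrt s},\qquad D_1=D+j+1 .
\]

\textit{Step 2: proof of (i).} By the product structure it suffices to check $\phi$. Differentiating and dropping two nonpositive terms,
\[
\partial_t\phi-\Delta_y\phi\le\frac\phi{\Lambda s}\Big(D+j-\frac{|y|^2}{2s}\Big).
\]
This settles Case A. In Case B we have $D_1^2\le\Lambda/4$ for large $\Lambda$, and hence
\[
\partial_j(a_j\phi)=\frac\phi{\Lambda s}\Big(-\frac{D_1^2}{1+\xi^2}+\frac{D_1^2}\Lambda\,\xi\arctan\xi\Big)\le\frac\phi{\Lambda s}\Big(-\frac{D_1^2}{1+\xi^2}+\frac{\xi^2}4\Big).
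\]
The sum of the two brackets is at most
\[
D+j+\frac14-\frac{1+\xi^2}4-\frac{D_1^2}{1+\xi^2}\le D+j+\frac14-D_1<0 .
\]

\textit{Step 3: proof of (ii).} The mass of $\rho(t)$ is $\mu(t)=(2\pi\Lambda)^{j/2}s^{\frac{\gamma-2}2}(s/\ell^2)^{-D/\Lambda}$. Note that $(s/\ell^2)^{-D/\Lambda}=e^{-D}s^{-D/\Lambda}$ and $D/\Lambda\to0$. Let $\alpha=1$, or $\alpha=\alpha_i$ with $i>j$. Then
\begin{equation}\label{eq:far}
\int_{t_0}^T\mu\,s^{-\alpha/2}\dd t\le C\Lambda^{j/2}e^{-D}\int_{\ell^2}^1s^{\frac{\gamma-\alpha}2-\frac D\Lambda}\,\frac{\mathrm ds}s\le C\Theta .
\end{equation}
Indeed, the last integral is at most $\Lambda$ in Case A, and it is bounded in Case B, where $\alpha<\gamma$. Taking $\alpha=1$ bounds $\iint\rho$.

For $i>j$ we have $\int|a_i|^{\alpha_i}\rho\dd x\le C\mu v_i^{-\alpha_i/2}$. Where $s\ge3\ell^2$, we have $v_i\ge s/3$, and (\ref{eq:far}) applies. Where $s\le3\ell^2$, we have $\mu\le C\Lambda^{j/2}\ell^{\gamma-2}$. The time integral of $v_i^{-\alpha_i/2}$ over this part is at most $2\ell^2\ell_i^{-\alpha_i}$ if $\iota=0$, and at most $C\ell_i^{2-\alpha_i}$ if $\iota=2$. So this part contributes at most $C\tau\ell_i^{\iota-\alpha_i}=C/\Lambda\le C\Theta$.

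In Case B, $\alpha_j=\gamma=j+2\ge3$ and $\mu s^{-\gamma/2}\le C\Lambda^{j/2}/s$. Therefore
\[
\iint|a_j|^{\alpha_j}\rho\le C(D_1^2/\Lambda)^\gamma\Lambda^{j/2+1}=CD_1^{2\gamma}\Lambda^{-\gamma/2}\le C/\Lambda .
\]

Each $\ell_i$ is exponentially small in $\Lambda$, so $\frac13\Lambda^{-2}\le v_i(t_0)\le2\Lambda^{-2}$. Thus $\psi_i(t_0)\le C\Lambda e^{-\Lambda x_i^2/2}$. Also $\phi(t_0)\le2e^{-D}e^{-\Lambda|y|^2/2}$. Since $\Lambda^ne^{-D}\le C\Theta$, the bound on $\rho(t_0)$ follows.

\textit{Step 4: proof of (iii).} The $L^{m'}$ norm of a Gaussian with mass $\mu$ and maximum $M$ is a constant times $\mu^{1-1/m}M^{1/m}$. Consider $t\in[T-\ell^2,T]$ if $\iota=0$, and $t=T$ if $\iota=2$. At these times $v_i=\ell_i^2$, the mass is comparable to $\Lambda^{j/2}\ell^{\gamma-2}$, and the maximum is comparable to $\ell^{\gamma-2-j}(\Lambda\tau)^{-\kappa}$. Using (\ref{eq:mstar}),
\[
C\mathcal N^m\ge\tau^{m-1}\ell^{\gamma-2-j}(\Lambda\tau)^{-\kappa}=\ell^{(\gamma-\iota)(m-m_*)}\Lambda^{\frac j2(m-1-\kappa)-\kappa}.
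\]
In Case A this grows exponentially in $\Lambda$, while $\Theta$ is a power of $\Lambda$. In Case B we have $m=m_*=1+\kappa$, so $C\mathcal N\ge\Lambda^{-\kappa/(1+\kappa)}$, while $\Theta=1/\Lambda$. In both cases $\mathcal N/\Theta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\rho$ and $a$ from Lemma \ref{lem:sub}, and let $\varepsilon=(\Theta/\mathcal N)^{1/2}$, which tends to zero. If $\iota=0$, let $h=0$ and choose $0\le f\in C_c^\infty(\R^n\times(t_0,T))$ with $\|f\|_p=\varepsilon$ and $\iint f\rho\ge\varepsilon\mathcal N/2$. If $\iota=2$, let $f=0$ and choose $0\le h\in C_c^\infty(\R^n)$ with $\|h\|_q=\varepsilon$ and $\int h\rho(T)\ge\varepsilon\mathcal N/2$. Both choices are possible by duality, since $m<\infty$.

Let $u\in\cU$ solve Eq.~(\ref{eq:hjb}) with data $\varphi+f$ and $g-h$. Then $\cE_{p,q}(u)=\varepsilon$, and $z=u^*-u\ge0$ by Lemma \ref{lem:exist}. By Young's inequality,
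\[
-(\partial_tz+\Delta z+a\cdot\nabla z)=f+H(\nabla u)+a\cdot\nabla u-H(\nabla u^*)-a\cdot\nabla u^*\ge f-C\Big(1+\sum_i|a_i|^{\alpha_i}\Big).
\]
Multiply by $\rho$ and integrate by parts, which the Gaussian decay permits. Since $z\ge0$, properties (i) and (ii) give
\[
\int z(t_0)\rho(t_0)\ge\int h\rho(T)+\iint f\rho-C\Theta\ge\Big(\frac1{2\varepsilon}-C\Big)\Theta .
\]
By the bound on $\rho(t_0)$, it follows that $\int z(x',t_0)e^{-\Lambda|x'|^2/2}\dd x'\to\infty$.

Finally, $-(\partial_tz+\Delta z)\ge-H(\nabla u^*)\ge-C$, so $z(t)\ge P_{t_0-t}z(t_0)-CT$ for $t<t_0$. Let $(x,t)$ range over a compact subset of $\R^n\times[0,T)$. Since $t_0\to T$, for large $\Lambda$ we have $e^{-\Lambda|x'|^2/2}\le C'G_{t_0-t}(x-x')$ for all $x'$, with $C'$ depending only on the compact set. Hence $z\to\infty$ uniformly on that set as $\Lambda\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:r}}\label{app:r}

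We keep the notation of Appendix \ref{app:upper}, and let $\varepsilon>0$ be a small upper bound for the loss.

\begin{proof}[Proof of (i)]
By Theorem \ref{thm:density}(ii), Lemma \ref{lem:dual} holds for all $x_0,t_0,\theta$. Letting $\theta\to0$ gives $\|w\|_\infty\le C\varepsilon$. By (\ref{eq:lin}),
\[
(\partial_t+\Delta+b\cdot\nabla)w^2=2w(f+R)+2|\nabla w|^2 .
\]
Apply (\ref{eq:ito}) to $w^2$ with drift $b$, $t_0=0$ and $\theta=1$. Lemma \ref{lem:dual} gives
\[
2\iint|\nabla w|^2\rho^b\le\|w\|_\infty^2+2\|w\|_\infty\iint(|f|+R)\rho^b\le C\varepsilon^2 .
\]
The claim follows from the lower bound on $\rho^b$, after covering $Q$ by finitely many unit cylinders.
\end{proof}

\begin{proof}[Proof of (ii)]
We use the classical energy method with power and exponential test functions; compare \cite{LSU,Mag}. Put $p_c=(n+2)(1-1/c)>1$. Let $\Psi(y)=\cosh y$ if $c=2$. If $c<2$, let $\Psi(y)=(1+y^2)^{m/2}$ with $m=\frac{n(c-1)}{2-c}\ge2$. In both cases $\Psi''\ge1$, $y^2\le2\Psi$, and
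\begin{equation}\label{eq:Psi}
|\Psi'|^2\le C\Psi\Psi'',\qquad|\Psi'||\xi|^c\le C\big(\Psi''|\xi|^2+\Psi^{1+2/n}\big),\qquad|\Psi'|^{p_c'}\le C\Psi^{1+2/n}.
\end{equation}
For $c=2$ these are immediate. For $c<2$ they follow from $\Psi''\ge(1+y^2)^{m/2-1}$, Young's inequality, and the identities $m-2+\frac2{2-c}=m(1+\frac2n)=(m-1)p_c'$.

The function $w$ is bounded. Indeed, (\ref{eq:ito}) with $a=0$ and $\theta=1$ bounds $P_1w(t)$, and $\nabla w$ is bounded. Let $\delta\in(0,1]$, $\lambda=\varepsilon/\delta$ and $v=w/\lambda$. Since $c\ge\bar c$,
\[
|\partial_tv+\Delta v|\le|f|/\lambda+C|\nabla v|+C\lambda^{c-1}|\nabla v|^c,\qquad\|f/\lambda\|_p+\|v(T)\|_q\le\delta .
\]
With $\omega=e^{-|x-x_0|}$, define the finite quantity
\[
Y(t)=\sup_{x_0}\Big(\sup_{t\le s\le T}\int\Psi(v(s))\,\omega+\int_t^T\!\!\int\Psi''(v)|\nabla v|^2\omega\Big).
\]
On a unit ball, the Gagliardo-Nirenberg inequality states that $\int\zeta^{2+4/n}\le C(\int\zeta^2)^{2/n}\int(|\nabla\zeta|^2+\zeta^2)$. Apply it to $\zeta=\Psi(v)^{1/2}$, integrate in time, and sum over unit balls with weight $\omega$. By (\ref{eq:Psi}),
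\[
\int_t^T\!\!\int\Psi(v)^{1+2/n}\omega\le CY(t)^{1+2/n}.
\]
Since $p\ge p_c$, H\"older's inequality and (\ref{eq:Psi}) then give
\[
\int_t^T\!\!\int|\Psi'(v)|\,\frac{|f|}\lambda\,\omega\le C\delta\big(1+Y(t)^{1+2/n}\big).
\]

Testing with $\Psi'(v)\omega$ yields
\[
\int\Psi(v(t))\omega+\int_t^T\!\!\int\Psi''|\nabla v|^2\omega=\int\Psi(v(T))\omega-\int_t^T\!\!\int\Psi'\big((\partial_tv+\Delta v)\omega+\nabla v\cdot\nabla\omega\big).
\]
As $v$ and $\nabla v$ are bounded and $p>1$, all time integrals here are continuous in $t$ uniformly in $x_0$. Hence $Y$ is continuous. The terminal term is at most $C$ by the assumption on $q$. The terms linear in $\nabla v$ are at most $(\frac14\Psi''|\nabla v|^2+C\Psi)\omega$. For small $\lambda$, the term with $|\nabla v|^c$ is at most $(\frac14\Psi''|\nabla v|^2+C\lambda^{c-1}\Psi^{1+2/n})\omega$. Gronwall's inequality now gives
\[
Y(T)\le C_2,\qquad Y(t)\le C_2+C_2(\delta+\lambda^{c-1})Y(t)^{1+2/n},
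\]
with $C_2$ independent of $\delta$ and $\lambda$. Fix $\delta$ small, and then take $\varepsilon$ small enough that $(\delta+\lambda^{c-1})(2C_2)^{1+2/n}<1$. Then $Y$ never equals $2C_2$, so $Y(0)<2C_2$ by continuity. Thus $\|v\|_{W^{1,2}(Q)}\le C$, that is, $\|w\|_{W^{1,2}(Q)}\le C\varepsilon$.
\end{proof}

\begin{proof}[Proof of (iii)]
Take $\chi\in C_c^\infty(\R^n)$ with $\chi=1$ on $B_2(0)$, and let $h_k=k^{-1}\chi\sin(kx_1)$. Let $u_k$ solve Eq.~(\ref{eq:hjb}) with terminal value $g+h_k$. Then $\cE_{p,q}(u_k)\le C/k$. By Lemma \ref{lem:exist}, the gradients $\nabla u_k$ are bounded uniformly in $k$. Duhamel's formula for $w_k=u_k-u^*$ therefore gives
\[
\partial_1w_k(t)=P_{T-t}\partial_1h_k+O(\sqrt{T-t})=e^{-k^2(T-t)}\cos(kx_1)+o(1),
\]
uniformly on $B_1(0)\times(T-k^{-2},T)$. For $Q=B_1(0)\times(0,T)$ and large $k$, it follows that $C\|w_k\|_{W^{1,r}(Q)}\ge k^{-2/r}$. If $r>2$, this is not $O(1/k)$.
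\end{proof}

\end{document}
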